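# Recursive Contracts with Bilateral Ties: The Envelope Selection as a Ranking of the Agents

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the value function of a recursive contract is not differentiable, Pareto weights do not identify the promises made to the agents. Marimon and Werner (2021) restore consistency by adding a subgradient to the co-state. We study when a finite label can replace it, in problems with participation constraints, discounted expected utility and public lotteries. Suppose that ties in the planner's one-period problem are *bilateral*, as they are with one good and concave utilities. Suppose also that the saddle-point Bellman equation holds and determines uniquely any decision affecting future states or outside options. Then a ranking of the $m$ agents is a sufficient label, and it changes only when some agent is at her outside option. All $m!$ values may be needed. For a class of polyhedral technologies that contains pure transfers, a finite label suffices in every strictly feasible partnership built from the class if and only if all ties are bilateral. If there is one good and marginal utilities lie in a finite geometric progression, a strictly feasible finite-state partnership with any number of agents is solved exactly by a finite linear program.

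**Keywords:** Recursive contracts, Limited enforcement, Envelope selection, Pareto weights, Base polytopes.

**JEL Classification:** C61, C63, D86.

## 1 Introduction

A dynamic contract with participation constraints can be written recursively by recording either the utilities promised to the agents or their Pareto weights. The second method is the theory of recursive contracts of Marcet and Marimon (2019). Its state space is known in advance, and its law of motion is simple: an agent's weight never falls, and it rises only when her constraint binds. However, the weights determine the promises only where the value function is differentiable. On a flat part of the Pareto frontier the planner is indifferent among plans that the agents value differently. A policy that sees only the weights may then break earlier promises (Messner and Pavoni (2016)).

Marimon and Werner (2021) repair the method with an *envelope selection condition*, which they implement by adding a subgradient of the value function to the co-state. A subgradient is a vector of promised utilities, so the repaired method carries the state variables of both approaches. With two agents much less is needed. A flat part of the frontier is then a segment, and Cole and Kubler (2012) use a lottery over its two end points. With more agents, a flat part is a convex set determined by an infinite-horizon fixed point. It may have infinitely many extreme points even when there are finitely many actions. This raises the question of how much a contract has to remember besides the weights.

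We study this question for discounted expected utility with public lotteries. The answer depends on a property of the one-period problem. Ties are *bilateral* if, for all positive weights, the utility vectors that maximize current welfare form a polytope whose every edge is a transfer between two agents. This holds with one good and arbitrary increasing concave utilities. It continues to hold if further goods enter through an additive, strictly concave term. The paper makes three contributions.

First, bilateral ties pass from the one-period problem to the infinite-horizon problem (Theorem 1). Consequently, the envelope selection can be made by a *ranking of the agents* (Theorem 2). The planner maximizes weighted welfare and breaks ties in favor of higher-ranked agents. Ranks move in the same way as weights: an agent whose weight is unchanged can be overtaken only by agents who are at their outside options. Endogenous states are allowed, provided that the saddle-point Bellman equation holds and determines uniquely the decisions that affect states and outside options. With $m$ agents there are $m!$ rankings, and a one-good example shows that no smaller set of labels works in general.

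Second, the condition cannot be weakened among polyhedral technologies (Theorem 3). Take any such technology with a tie that is not bilateral. Using copies of it and pure transfers, we construct a deterministic partnership, with additional agents and a suitable discount factor, in which constant weights solve the saddle-point equation. Every optimal contract in that partnership uses infinitely many promises, even with lotteries.

Third, we solve the one-good partnership exactly, for any number of agents, when the shocks form a finite Markov chain, a Slater condition holds, and marginal utilities take values in a finite geometric progression (Theorem 4). The weights can be kept on a lattice, the value function solves a finite linear program, and there is an optimal contract with finitely many states. For ex-ante identical households with independent incomes, and fixed numbers of slopes and income levels, the program can be solved in time polynomial in the number of households.

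The closest work is that of Marimon and Werner, whose selection condition we implement, and of Cole and Kubler, from whom we take the device of end-of-period lotteries over extreme points. We add the description of those extreme points for any number of agents, their law of motion, and the converse. Pavoni *et al.* (2018), Bloise and Siconolfi (2022) and Shen *et al.* (2025) develop recursive methods for more general constraints. The last of these recovers policies by tracking promised utilities along the path.

In repeated games, Abreu and Sannikov (2014) bound the number of extreme equilibrium payoffs for two players, and Abreu *et al.* (2020) give a three-player game with infinitely many. Goldlücke and Kranz (2018) obtain simple equilibria with many players who are risk neutral and can make large transfers. On the computational side, Zhang *et al.* (2022) solve finite-horizon problems with one constrained agent exactly. Gan and Majumdar (2025) allow small violations of incentive constraints and obtain polynomial time for a fixed number of players. Applied work on risk sharing has often reduced a village to one household and the rest (Ligon *et al.* (2002)).

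Our main tool is the theory of base polytopes (Edmonds (1970), Fujishige (2005)). Its connection with priority rules is familiar from queueing (Federgruen and Groenevelt (1988)) and auctions (Border (1991)). We also use self-generation (Abreu *et al.* (1990)). The lattice argument behind Theorem 4 is in the spirit of discrete convex analysis (Murota (2003)).

Section 2 describes the subdifferential of the value function. Section 3 presents the ranking co-state (subsection 3.1), the converse (subsection 3.2) and the exact solution (subsection 3.3). The longer proofs are in the appendix.

## 2 The Subdifferential of the Value Function

There are $m\ge2$ agents with discount factor $\beta\in(0,1)$. In state $z$ the planner takes a decision $e\in E(z)$, such as investment, and chooses a vector of current utilities $u\in U(z,e)\subset\mathbb R^m$. The next state is drawn from a distribution $Q(\cdot\,|z,e)$ with finite support. Outside options are $v(z,e)\in\mathbb R^m$.

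A contract makes these choices depend on the history. It may use public lotteries with finitely many outcomes, drawn before date 0 and at the end of each date. It is *self-enforcing* if

$$\phi_t\equiv \mathbb E_t\sum_{l=0}^\infty\beta^lu_{t+l}\ \ge\ v(z_t,e_t)\tag{1}$$

at every history of positive probability. The expectation is conditional on all earlier lotteries, but not on the one drawn at the end of date $t$.

Let $K(z)$ be the convex set of expected date-0 utility vectors of self-enforcing contracts that start at $z$. For weights $\mu\gg0$, the value function is

$$W(z,\mu)=\max\{\mu\cdot\phi:\phi\in K(z)\}.\tag{2}$$

Let $h(z,e,\mu)=\max\{\mu\cdot u:u\in U(z,e)\}$, and let $F(z,e,\mu)$ be the set of maximizers. The saddle-point Bellman equation is

$$W(z,\mu)=\min_{\mu'\ge\mu}\ \max_{e\in E(z)}\Big\{h(z,e,\mu')-(\mu'-\mu)\cdot v(z,e)+\beta\sum_{z'}Q(z'|z,e)W(z',\mu')\Big\}.\tag{3}$$

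We use the following conditions.

**A1.** The sets $U(z,e)$ are nonempty, convex, compact and uniformly bounded. Each $K(z)$ is nonempty and compact.

**A2.** For every $z$ and $\mu\gg0$, equation (3) holds with a minimizer $\mu'$ at which the maximizing decision $e$ is unique.

A *weight policy* is any function $(z,\mu)\mapsto(e,\mu')$ that selects a pair as in A2. Neither the multipliers nor the distribution of utility need be unique. Under A1, the subdifferential $\partial W(z,\mu)$ with respect to $\mu$ is the set of maximizers in (2).

A *partnership* is the special case with no decision $e$ and an exogenous Markov state $s$ in a finite set $S$. We always require a partnership to satisfy the next two conditions.

**P1.** Each $U(s)$ is nonempty, convex and compact.

**P2.** For some $\eta>0$ and every initial state, there is a contract with $\phi_{i,t}\ge v_i(s_t)+\eta$ for every agent and history.

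To state the condition on ties, write $x(A)=\sum_{i\in A}x_i$, and let $1_A$ be the indicator vector of a set of agents $A$. A real set function $f$ with $f(\emptyset)=0$ is submodular if $f(A\cup B)+f(A\cap B)\le f(A)+f(B)$. Its *base polytope* is

$$\{x\in\mathbb R^m: x(A)\le f(A)\text{ for all }A,\text{ with equality for }A=\{1,\dots,m\}\}.$$

We call $P$ a *$\mu$-base polytope* if $\{(\mu_i\phi_i)_i:\phi\in P\}$ is a base polytope. Equivalently, $P$ is a nonempty polytope, and each of its edges transfers weighted utility one-for-one between two agents (Appendix A). A convex compact set has *bilateral ties* if, for every $\mu\gg0$, its set of maximizers of $\mu\cdot u$ is a $\mu$-base polytope.

**A3.** Each $U(z,e)$ has bilateral ties.

**Proposition 1.** *Every partnership satisfies A1 and A2. A nonempty convex compact set $U$ has bilateral ties in each of the following cases:*

*(i) there are two agents;*

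*(ii) the maximizer of $\mu\cdot u$ is unique for every $\mu\gg0$;*

*(iii) $U=\{(u_i(c_i))_i:c\ge0,\ \sum_ic_i\le y\}$, where $y>0$ is the endowment of a single good and the $u_i$ are continuous, concave and strictly increasing;*

*(iv) $U$ is a finite sum of sets with bilateral ties.*

The subdifferentials satisfy a recursion. It is the stochastic form of the first-order conditions used by Marimon and Werner.

**Lemma 1.** *Suppose that A1–A2 hold, and let $(e,\mu')$ be the value of a weight policy at $(z,\mu)$. Then*

$$\partial W(z,\mu)=\Psi(z,\mu)\cap\Gamma(z,\mu),\tag{4}$$

*where*

$$\Psi(z,\mu)=F(z,e,\mu')+\beta\sum_{z'}Q(z'|z,e)\,\partial W(z',\mu'),$$

$$\Gamma(z,\mu)=\{\phi\ge v(z,e):\ \phi_i=v_i(z,e)\text{ whenever }\mu_i'>\mu_i\}.$$

A *ranking* $\sigma$ lists the agents from the highest, $\sigma(1)$, to the lowest, $\sigma(m)$. Let $\sigma[k]$ be the set of the first $k$ agents. For a compact set $P$, let $P^\sigma$ be the point that maximizes the utility of $\sigma(1)$, then that of $\sigma(2)$, and so on. Define

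$$\phi^\sigma(z,\mu)=\big(\partial W(z,\mu)\big)^\sigma .$$

Finally, let $f_{z,\mu}(A)$ be the right derivative of $W(z,\cdot)$ at $\mu$ in the direction that equals $\mu$ on $A$ and zero elsewhere.

**Theorem 1.** *Suppose that A1–A3 hold. Then $\partial W(z,\mu)$ is a $\mu$-base polytope for every $z$ and $\mu\gg0$. Its extreme points are the vectors $\phi^\sigma(z,\mu)$, and*

$$\mu_{\sigma(k)}\,\phi^\sigma_{\sigma(k)}(z,\mu)=f_{z,\mu}(\sigma[k])-f_{z,\mu}(\sigma[k-1]).\tag{5}$$

The proofs are in Appendix B. Value iteration does not establish Theorem 1, because bilateral ties are not preserved in the limit: strictly convex sets have the property, and they approximate every convex compact set. Instead, we hold the infinite-horizon weight policy fixed and iterate on (4).

## 3 The envelope selection by rankings

### 3.1 The ranking as a co-state

In its promise-keeping form, the envelope selection condition requires subgradients $\phi_t\in\partial W(z_t,\mu_t)$ such that $\phi_t=u_t+\beta\,\mathbb E_t\phi_{t+1}$. It can be met using only the vectors (5).

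**Theorem 2.** *Suppose that A1–A3 hold, and fix any weight policy. Given $(z,\mu,\sigma)$ with $\mu\gg0$, let $(e,\mu')$ be the value of the policy, and let*

$$C=\{i:\phi_i^\sigma(z,\mu)=v_i(z,e)\}.$$

*There is a lottery $\pi$ over at most $|C|+1$ rankings with the following properties.*

*(i) With $u=\sum_{\sigma'}\pi(\sigma')F(z,e,\mu')^{\sigma'}$,*

$$\phi^\sigma(z,\mu)=u+\beta\sum_{\sigma'}\pi(\sigma')\sum_{z'}Q(z'|z,e)\,\phi^{\sigma'}(z',\mu').\tag{6}$$

*(ii) If $\mu_i'=\mu_i$, $j\notin C$, and $i$ is above $j$ in $\sigma$, then $i$ is above $j$ in every ranking in the support of $\pi$. In particular, the ranking does not change if $C$ is empty.*

*From any $(z_0,\mu_0,\sigma_0)$ with $\mu_0\gg0$, the time-independent policy $(z,\mu,\sigma)\mapsto(e,u,\mu',\pi)$ generates an optimal self-enforcing contract. Its continuation utility at every history is $\phi^{\sigma_t}(z_t,\mu_t)$.*

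**Proof:** Write $\phi=\phi^\sigma(z,\mu)$ and drop the arguments of $\Psi$ and $\Gamma$. We use facts B1 and B2 of Appendix A. By Theorem 1 and B2, $\Psi$ is a $\mu'$-base polytope, and

$$\Psi^{\sigma'}=F(z,e,\mu')^{\sigma'}+\beta\sum_{z'}Q(z'|z,e)\,\phi^{\sigma'}(z',\mu').\tag{7}$$

Choose numbers $\zeta_{\sigma(1)}>\dots>\zeta_{\sigma(m)}$. By B1, $\phi$ maximizes $\sum_i\zeta_i\mu_ix_i$ over $x\in\Psi\cap\Gamma$. It also maximizes $\sum_i\zeta_i\mu_i'x_i$ there, since coordinates with $\mu_i'\ne\mu_i$ are constant on $\Gamma$.

Linear programming duality gives multipliers $\kappa_i$ for the constraints defining $\Gamma$ such that $\phi$ maximizes $\sum_i(\zeta_i+\kappa_i)\mu_i'x_i$ over all of $\Psi$. They satisfy $\kappa_i\ge0$ if $\mu_i'=\mu_i$, and $\kappa_i=0$ if $i\notin C$. Let $\Psi_0$ be the smallest face of $\Psi$ containing $\phi$. By B1, each vertex of $\Psi_0$ is $\Psi^{\sigma'}$ for a ranking $\sigma'$ along which $\zeta+\kappa$ is nonincreasing. For $i$ and $j$ as in (ii),

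$$\zeta_i+\kappa_i\ge\zeta_i>\zeta_j=\zeta_j+\kappa_j,$$

so all these rankings satisfy (ii).

The dimension of $\Psi_0$ is at most $|C|$. Otherwise some nonzero direction parallel to $\Psi_0$ would vanish on $C$. Since $\phi$ is in the relative interior of $\Psi_0$, it could move slightly both ways in that direction within $\Psi\cap\Gamma$, and it would not be extreme. By Carathéodory's theorem, $\phi$ is an average of at most $|C|+1$ vertices of $\Psi_0$. This defines $\pi$, and (6) follows from (7).

The vectors $\phi^\sigma$ are uniformly bounded. Iterating (6) therefore shows that the continuation utility is $\phi^{\sigma_t}(z_t,\mu_t)$. This vector satisfies (1) by (4), and at date 0 it attains $W(z_0,\mu_0)$. □

A planner who solves the problem afresh at date $t$, using $\mu_t$ and breaking ties by $\sigma_t$, thus chooses exactly the promised utilities. By Theorem 1, any other optimal date-0 utility vector is obtained by a lottery over $\sigma_0$.

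**Example 1.** *(Linear utilities)*

Consider the example of Messner and Pavoni in the form of Marimon and Werner's Example 2. Two agents with linear utility share a constant endowment $y$. Their outside options are $0$ and $b/(1-\beta)$, with $0<b<y$. At equal weights,

$$\phi^{12}=\frac{(y-b,\ b)}{1-\beta},\qquad \phi^{21}=\frac{(0,\ y)}{1-\beta}.$$

Let $p=(1-\beta)b/(y-\beta b)$. While agent 2 is ranked second, she consumes $py$ and is promoted with probability $p$ at the end of each date. Once promoted, she consumes $y$ forever. This policy satisfies (6).

**Example 2.** *(All $m!$ labels may be needed)*

There is one good, and every agent has utility $\min\{2c,c+1\}$. With equal weights and an integer endowment $k\le m$, the welfare-maximizing allocations are those with $c\in[0,1]^m$ and $\sum_ic_i=k$.

The initial state leads with equal probabilities to $m!$ states $s_\sigma$, one for each ranking. All these states have endowment $m$. Each $s_\sigma$ is followed by the same sequence $\bar s_1,\dots,\bar s_m$, where $\bar s_k$ has endowment $k$ and $\bar s_m$ is absorbing. Let $P$ be the polytope of continuation vectors at $\bar s_1$ that maximize the sum of utilities. Its vertex $P^\sigma$ gives $2\beta^{k-1}/(1-\beta)$ to agent $\sigma(k)$, so the $m!$ vertices are distinct. Set

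$$v_i(s_\sigma)=2+\beta P_i^\sigma-\varepsilon,$$

with $\varepsilon>0$, and set all other outside options to $-1$.

The first-best contract that continues with $P^\sigma$ after $s_\sigma$ satisfies every constraint strictly. Hence P2 holds, every optimal contract at equal weights is first best, and by (4) no weight ever rises.

In any optimal contract, the expected continuation vector at $\bar s_1$ following $s_\sigma$ belongs to $P$ and is at least $P^\sigma_i-\varepsilon/\beta$ in each coordinate $i$. Since the sum of coordinates is constant on $P$, it is within $m\varepsilon/\beta$ of $P^\sigma$ in every coordinate. Take a linear function maximized on $P$ only at $P^\sigma$. Some realized continuation vector gives it at least its expected value, and so is close to $P^\sigma$ when $\varepsilon$ is small. For small $\varepsilon$, every optimal contract therefore uses at least $m!$ different promises at the same state and the same weights.

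### 3.2 Necessity of bilateral ties

A *polyhedral technology* is a polytope of utility vectors for some number of roles. It describes lotteries over finitely many actions. The *transfer technology* is the segment from $(1,0)$ to $(0,1)$.

A partnership is *built from* a class $\mathcal T$ of technologies if each $U(s)$ is obtained as follows. One takes a member of $\mathcal T$, assigns its roles to distinct agents, and applies an increasing affine transformation to each role's utility. All other agents receive zero. The number of agents, the discount factor, the finite Markov chain and the outside options are unrestricted, subject to P2.

A partnership has the *finite selection property* if the following holds for every weight policy, initial state and positive initial weights. There is an optimal contract whose continuation utility takes only finitely many values at each value of $(s_t,\mu_t)$. Any method that takes the weights from (3) and adds a finite label needs this property.

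**Theorem 3.** *Let $\mathcal T$ be a class of polyhedral technologies that contains the transfer technology. The following are equivalent.*

*(i) Every member of $\mathcal T$ has bilateral ties.*

*(ii) In every partnership built from $\mathcal T$, all subdifferentials at positive weights are polytopes.*

*(iii) Every partnership built from $\mathcal T$ has the finite selection property.*

*If (i) fails, there is a deterministic partnership built from $\mathcal T$ in which constant equal weights solve (3) at every date, and every contract that is optimal at those weights has infinitely many continuation utility vectors.*

**Proof:** see Appendix C.

Thus, whenever some finite label works throughout such a class, a ranking works. For every other such class, the expanded co-state of Marimon and Werner cannot always be reduced to a finite one.

### 3.3 Exact solution of the one-good partnership

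We now specialize to risk sharing.

**P3.** There is one good, with endowment $y(s)>0$. Each $u_i:\mathbb R_+\to\mathbb R_+$ is concave and piecewise linear, with $u_i(0)=0$ and slopes in $\{1,q,\dots,q^n\}$ for a common $q>1$.

Write $(Qw)(s)=\sum_{s'}Q(s'|s)w(s')$. Replacing $v$ by the solution of $\bar v=\max\{v,\beta Q\bar v\}$ leaves the set of self-enforcing contracts unchanged and preserves P2 (Appendix D). We therefore assume $v\ge\beta Qv$. Define

$$V(s,\mu)=W(s,\mu)-\mu\cdot v(s),\qquad g(s,\mu)=h(s,\mu)-\mu\cdot(v-\beta Qv)(s).$$

Equation (3) becomes

$$V(s,\mu)=\min_{\mu'\ge\mu}\{g(s,\mu')+\beta\,QV(s,\mu')\}.\tag{8}$$

For $a\in\mathbb Z^m$, let $q^a=(q^{a_1},\dots,q^{a_m})$. Let

$$\Lambda=\{a\in\{0,\dots,n\}^m:\max_ia_i=n\}.$$

Extend any table $w:S\times\Lambda\to\mathbb R$ to $S\times\mathbb Z^m$ by

$$w(s,a)=q^k\,w\big(s,(a-k\mathbf 1)^+\big),\qquad k=\max_ia_i-n,\tag{9}$$

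where $\mathbf 1$ is the vector of ones and $^+$ denotes the positive part. Consider the finite linear program

$$\begin{aligned}\max_w\ &\sum_{s\in S}\sum_{a\in\Lambda}w(s,a)\\ \text{s.t. }\ &w(s,a)\le w(s,a+1_{\{i\}}),\\ &w(s,a)\le g(s,q^a)+\beta\,Qw(s,a),\quad\text{for all }s\in S,\ a\in\Lambda\text{ and }i.\end{aligned}\tag{10}$$

**Theorem 4.** *Suppose that P1–P3 hold, with $v$ normalized as above.*

*(i) There is a weight policy that maps the lattice $\{q^a:a\in\mathbb Z^m\}$ into itself.*

*(ii) Program (10) has a unique solution $w$, and $w(s,a)=V(s,q^a)$ for all $a\in\mathbb Z^m$.*

*(iii) For $i=\sigma(k)$,*

$$\phi_i^\sigma(s,q^a)=v_i(s)+\frac{w(s,a+1_{\sigma[k]})-w(s,a+1_{\sigma[k-1]})}{(q-1)\,q^{a_i}}.\tag{11}$$

*(iv) Every vector $\phi^\sigma(s,\mu)$ with $\mu\gg0$ equals $\phi^{\tilde\sigma}(s,q^a)$ for some $a\in\Lambda$ and some ranking $\tilde\sigma$. Hence, for all positive initial weights, there is an optimal contract whose entire state is a shock, an element of $\Lambda$ and a ranking.*

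**Proof:** see Appendix D.

Restricting the weights to a grid and replacing derivatives by finite differences thus involves no error in this class.

**Corollary 1.** *Suppose that P1–P3 hold with rational data. Let the $m$ households have the same utility, incomes that are independent copies of an $r$-state Markov chain, and outside options given by a common function of own income. For fixed $r$ and $n$, the solution of (10), tabulated up to permutations of households, can be computed exactly in time polynomial in $m$ and the length of the data.*

**Proof:** The normalized outside option is again a common function of own income. Program (10) is invariant under permutations of households, so its unique solution is too. Thus $w(s,a)$ depends only on the number of households with each of the $r(n+1)$ pairs of income state and exponent. This leaves at most $(m+1)^{r(n+1)}$ variables, each with at most $r(n+1)+1$ distinct constraints. Transition probabilities between these counts are computed by convolution, adding one household at a time, and $h$ is computed by sorting weighted slopes. The reduced program has polynomial size, and linear programs are solvable in polynomial time (Schrijver (1986)). □

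Theorem 4 also gives exactly self-enforcing approximations for other utilities. Suppose that P2 holds and that the $u_i$ are concave, with $u_i(0)=0$ and bounded slopes that are at least 1. Let $M$ bound lifetime utility. Rounding slopes down to powers of $q$ yields P3 and lowers every continuation utility by at most $\varepsilon=(q-1)M$.

If $\varepsilon<\eta$, the rounded economy satisfies P2. Mixing an optimal allocation with the allocation in P2, with weight $\varepsilon/\eta$ on the latter, gives a contract that is self-enforcing in the rounded economy. Hence the finite-state solution of the rounded economy, which is self-enforcing for the true utilities, loses at most $\varepsilon(1+M/\eta)\sum_i\mu_i$.

## 4 Conclusions

Under A1–A3, a recursive contract needs to record only Pareto weights and a ranking of the agents, in addition to the physical state. Among classes of polyhedral technologies containing transfers, bilateral ties are also necessary for a finite label to work in every partnership. With one good and geometric slopes, the weights can be drawn from a finite set as well, and the partnership has an exact finite solution.

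These results rely on public lotteries and time-separable preferences. With endogenous states, A2 is a hypothesis to be checked in each application. We have not treated recursive preferences, private information, or ties between decisions that lead to different future states.

## Appendix

### A Base polytopes

We use four standard facts, see Edmonds (1970) and Fujishige (2005, Sections 3 and 17).

**B1.** Let $P$ be the base polytope of $f$. Its vertices are the points $P^\sigma$, and $P^\sigma_{\sigma(k)}=f(\sigma[k])-f(\sigma[k-1])$. The maximizers of $\zeta\cdot x$ on $P$ form the convex hull of those $P^\sigma$ for which $\zeta_{\sigma(1)}\ge\dots\ge\zeta_{\sigma(m)}$. In particular, $f(A)=\max_{x\in P}x(A)$.

**B2.** A finite nonnegative linear combination of base polytopes is the base polytope of the same combination of their submodular functions. A single point is a base polytope, so translations preserve the class.

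**B3.** A nonempty intersection of a base polytope with a product of closed intervals is a base polytope. So is a nonempty intersection of a product of compact intervals with a hyperplane $\sum_ix_i=\text{const}$.

**B4.** A nonempty polytope is a base polytope if and only if each edge is parallel to some $1_{\{i\}}-1_{\{j\}}$.

It follows that a nonempty intersection of a decreasing sequence of base polytopes is a base polytope. Indeed, by B1 their submodular functions decrease and are bounded below. The limit is submodular, and its base polytope is the intersection.

### B Proofs in Section 2

**Proof of Proposition 1:** In a partnership, replacing current utilities by their expectations conditional on the history of shocks preserves feasibility and (1). Thus $K(s)$ is a continuous image of the compact set of self-enforcing plans without lotteries, in the product topology. It is nonempty by P2, so A1 holds. Moreover,

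$$K(s)=\Big(U(s)+\beta\sum_{s'}Q(s'|s)K(s')\Big)\cap\{\phi\ge v(s)\}.$$

The first set on the right is convex and compact, and by P2 it contains a point strictly above $v(s)$. Lagrange duality (Rockafellar (1970), Theorem 28.2) gives (3) with the minimum attained. This is A2.

Cases (i) and (ii) follow from B4. Case (iv) follows from B2, because the maximizers over a sum of sets are the sums of their maximizers. In case (iii), $U$ is convex because each $u_i^{-1}$ is convex. Let $p$ be a multiplier of the resource constraint. The optimal allocations are those with $\sum_ic_i=y$ in which each $c_i$ belongs to the interval of maximizers of $\mu_iu_i(c)-pc$ on $[0,y]$. On that interval, $\mu_iu_i(c)$ equals $pc$ plus a constant. Now apply B2 and B3. □

**Proof of Lemma 1:** The set $K(z)$ is the convex hull of the vectors

$$\phi=u+\beta\sum_{z'}Q(z'|z,\tilde e)\phi(z')$$

with $\tilde e\in E(z)$, $u\in U(z,\tilde e)$, $\phi(z')\in K(z')$ and $\phi\ge v(z,\tilde e)$. For each such vector,

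$$\begin{aligned}\mu\cdot\phi&\le\mu'\cdot\phi-(\mu'-\mu)\cdot v(z,\tilde e)\\&\le h(z,\tilde e,\mu')+\beta\sum_{z'}Q(z'|z,\tilde e)W(z',\mu')-(\mu'-\mu)\cdot v(z,\tilde e)\\&\le W(z,\mu).\end{aligned}$$

By A2, the last inequality is an equality exactly when $\tilde e=e$. In that case, the first is an equality exactly when $\phi\in\Gamma(z,\mu)$. The second is an equality exactly when $u\in F(z,e,\mu')$ and $\phi(z')\in\partial W(z',\mu')$ on the support of $Q$. Since $\Psi\cap\Gamma$ is convex, (4) follows. □

**Proof of Theorem 1:** Fix a weight policy. Choose $M$ such that all current utilities lie in $[-(1-\beta)M,(1-\beta)M]$. For all $z$ and $\mu\gg0$, define

$$\Phi_0(z,\mu)=\{\phi\in[-M,M]^m:\mu\cdot\phi=W(z,\mu)\},$$

$$\Phi_{l+1}(z,\mu)=\Big(F(z,e,\mu')+\beta\sum_{z'}Q(z'|z,e)\,\Phi_l(z',\mu')\Big)\cap\Gamma(z,\mu).\tag{12}$$

By Lemma 1 and induction, $\partial W\subset\Phi_l$, so these sets are nonempty. A point $\phi\in\Phi_1(z,\mu)$ lies in $[-M,M]^m$, and by (3) it satisfies

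$$\mu\cdot\phi=\mu'\cdot\phi-(\mu'-\mu)\cdot v(z,e)=W(z,\mu).$$

Thus $\Phi_1\subset\Phi_0$, and the sequence decreases.

Each $\Phi_l(z,\mu)$ is a $\mu$-base polytope. For $l=0$ this is B3. If it holds for $l$ at all states and weights, then A3, B2 and B3 show that (12) is a $\mu'$-base polytope. Every coordinate with $\mu_i'\ne\mu_i$ is constant on this set. Its images under scaling by $\mu$ and by $\mu'$ therefore differ by a translation, and it is also a $\mu$-base polytope. By Appendix A, so is $\Phi_\infty(z,\mu)=\bigcap_l\Phi_l(z,\mu)$.

It remains to show that $\Phi_\infty\subset\partial W$. Decompose $\phi\in\Phi_\infty(z,\mu)$ according to (12) for each $l$, and pass to a convergent subsequence. This gives

$$\phi=u+\beta\sum_{z'}Q(z'|z,e)\phi(z')\ge v(z,e),$$

with $u\in F(z,e,\mu')$ and $\phi(z')\in\Phi_\infty(z',\mu')$. Repeating the decomposition defines a contract. The successive vectors are bounded, so they are its continuation utilities, and the contract is self-enforcing. Hence $\phi\in K(z)$. Since $\mu\cdot\phi=W(z,\mu)$, we have $\phi\in\partial W(z,\mu)$.

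Finally, $f_{z,\mu}(A)=\max\{\sum_{i\in A}\mu_i\phi_i:\phi\in\partial W(z,\mu)\}$ by Rockafellar (1970, Theorem 23.4). The remaining claims follow from B1. □

### C Proof of Theorem 3

Bilateral ties are preserved by increasing affine transformations of utilities and by adding agents with constant utility. Hence (i) implies (ii), by Proposition 1 and Theorem 1. If (ii) holds, decompose a vertex of $\partial W$ by (4), and replace each continuation vector by a lottery over the vertices of its own subdifferential. Repeating this gives (iii).

It remains to prove the last assertion, which shows that (iii) implies (i). We force the promises to undergo an irrational rotation. Such rotations are a familiar obstruction to invariant polytopes (Benvenuti and Farina (2004)). Assembling linear relations from a few primitive ones follows the idea of reductions such as Itai (1978).

*Step 1: activities.* Suppose that (i) fails. By B4, some technology has a face exposed by positive weights, with an edge along which at least three coordinates vary. A small perturbation $\nu\gg0$ of these weights exposes exactly that edge.

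Multiply the utility of role $l$ by $\lambda\nu_l$, and translate the midpoint of the edge to the origin. In the resulting set the sum of utilities is at most zero. It equals zero exactly on a segment centered at the origin, whose length is proportional to $\lambda$. The direction $d$ of this segment sums to zero and has two nonzero coordinates of the same sign. After renumbering and rescaling,

$$d_1=\theta,\qquad d_2=1-\theta,\qquad 0<\theta<1.$$

The transfer technology gives the direction $(1,-1)$ in the same way. An *activity* is one of these two vectors, with its coordinates assigned to distinct agents.

*Step 2: circuits.* A *circuit* is a finite list of activities whose agents are divided into terminals and auxiliaries. It *produces* a vector $\rho$ on its terminals if the linear combinations of its activities that vanish on all auxiliaries are exactly the multiples of $\rho$. Two operations are available.

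- *Merge.* Add a transfer between two terminals and make one of them auxiliary. The two coordinates of $\rho$ are replaced by their sum.
- *Join.* Take disjoint circuits producing $\rho$ and $\rho'$, with $\rho_i\ne0\ne\rho'_j$. Identify terminals $i$ and $j$, and make that agent auxiliary. The result produces $(\rho_{-i},-(\rho_i/\rho'_j)\rho'_{-j})$.

Merging all roles of $d$ after the second produces $(\theta,1-\theta,-1)$. Joining two copies at their first coordinates gives $(1-\theta,-1,\theta-1,1)$. Joining the first coordinate of this vector to the second coordinate of a third copy gives $(-1,\theta-1,1,-\theta,1)$. One merge then gives $(1,1,-1,-1)$, up to order.

Each further join with $(1,1,-1,-1)$ adds one coordinate $1$ and one coordinate $-1$. Merging these unit coordinates, we can produce every nonzero integer vector with sum zero, and hence every such rational vector.

*Step 3: the partnership.* Let $H=\{\xi\in\mathbb R^3:\sum_j\xi_j=0\}$, with the Euclidean norm in which $b_1=(1,0,-1)$ and $b_2=(0,1,-1)$ are orthonormal. Let $R$ be the rotation of $H$ with cosine $3/5$ and sine $4/5$. The number $(3+4\sqrt{-1})/5$ is not an algebraic integer, so it is not a root of unity. Every nonzero orbit of $R$ is therefore infinite.

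Take disjoint triples of agents $X,Y,O$ and one more agent $\omega$. A *round from $X$ to $Y$* uses five circuits, with new and mutually disjoint sets of auxiliaries.

- For $l=1,2$, one circuit produces $b_l$ on $X$ and $-Rb_l$ on $O$.
- For $j=1,2,3$, one circuit produces $(\theta,1-\theta,-1)$ on $(Y_j,\omega,O_j)$. It consists of a single copy of $d$ with the roles after the second merged.

Agents in $Y\cup\{\omega\}$ occur only in these last three copies of $d$. Call all agents introduced so far *insiders*, and add one *outsider*.

Each activity occupies one date of the round, with its technology from Step 1. For each insider $i$ the round has one further date. The technology at that date is the rescaled transfer segment from $0$ to the vector that gives $1$ to $i$ and $-2$ to the outsider. Let $T$ be the length of the round, and set $\beta=\theta^{1/T}$.

Rounds from $X$ to $Y$ alternate with rounds from $Y$ to $X$, in which these two triples exchange roles. At the first date of a round from $X$, every insider outside $X$ has outside option zero, and symmetrically for $Y$. Date 0 is a separate copy of the first date of a round from $X$. At date 0 the agents in $X$ also have outside options, given by a fixed nonzero $\xi_0\in H$. All remaining outside options are at least one unit below the lowest feasible lifetime utility. The shock process is deterministic and has $2T+1$ states.

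*Step 4: the first best is self-enforcing.* For $\xi\in H$, some linear combination of the activities of a round from $X$ equals $\xi$ on $X$, $-\theta R\xi$ on $Y$, and zero elsewhere. To obtain it, use the first two circuits to produce $\xi$ on $X$ and $-R\xi$ on $O$, and run the last three at levels $-(R\xi)_j$. The coefficients can be chosen linear in $\xi$.

Use this combination as the discounted sum of utilities in the round. Since $\beta^T=\theta$, it delivers the promise $\xi$ on $X$ when the next round starts with the promise $R\xi$ on $Y$, all other promises being zero. The orbit of $\xi_0$ is bounded, so the required activity levels are feasible in all rounds when $\lambda$ is large.

This contract is self-enforcing, and the sum of utilities is zero at every date. Therefore $W(s,\mathbf 1)=h(s,\mathbf 1)=0$ in every state, and $\mu'=\mathbf 1$ solves (3) at $\mu=\mathbf 1$. Adding the outsider's transfers in full raises every insider's continuation utility by at least $\beta^T$. Hence P2 holds.

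*Step 5: every optimal contract rotates the promises.* In any optimal contract at equal weights, the sum of current utilities is zero at every history of positive probability. Thus the outsider receives zero, and at each activity date the utility vector is a multiple of the activity. The constraints at date 0 then force the initial promise to be $\xi_0$ on $X$ and zero elsewhere.

Suppose that a round from $X$ starts with a promise $\phi$ equal to some $\xi\in H$ on $X$ and zero elsewhere. Let $x$ be the conditional expectation of discounted utility within the round, and let $\bar\phi$ be that of the promise at the start of the next round. Then

$$\phi=x+\theta\bar\phi.$$

The vector $x$ is a linear combination of the activities, with their expected discounted levels as coefficients. Let $t_j$ be the coefficient of the copy of $d$ that involves $Y_j$, and let $\tau=t_1+t_2+t_3$. Let $J$ be the set of insiders outside $Y\cup\{\omega\}$. Since activities sum to zero,

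$$x_{Y_j}=\theta t_j,\qquad x_\omega=(1-\theta)\tau,\qquad x(J)=-\tau.$$

As $\phi_\omega=0$ and $\phi(J)=0$, it follows that

$$\theta\bar\phi_\omega=-(1-\theta)\tau,\qquad \theta\bar\phi(J)=\tau.$$

The participation constraints at the start of the next round make both quantities nonnegative, so $\tau=0$. Every realized promise at that date therefore vanishes on $J\cup\{\omega\}$, and it is given by an element of $H$ on $Y$.

Consequently $x$ equals $\xi$ on $X$ and vanishes on $O$ and on all auxiliaries. Each circuit then contributes a multiple of the vector it produces. The first two contribute $-R\xi$ on $O$, and the last three contribute $-t$. Hence $t=-R\xi$, and $\bar\phi$ equals $R\xi$ on $Y$. The same argument applies to rounds from $Y$.

Let $\Xi\subset H$ be the set of promises that occur with positive probability at the start of a round. We have shown that, for each $\xi\in\Xi$, the vector $R\xi$ is an average of points of $\Xi$. If $\Xi$ were finite, it would have an element $\xi\ne0$ of largest norm. The vector $R\xi$ has the same norm, so strict convexity of the norm gives $R\xi\in\Xi$. Repeating the argument puts an infinite orbit in $\Xi$, a contradiction. As there are finitely many states, infinitely many promises occur at one of them. □

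### D Proof of Theorem 4

Write $|\mu|=\sum_i|\mu_i|$.

*The normalization.* The map $w\mapsto\max\{v,\beta Qw\}$ is a monotone contraction. Let $\bar v$ be its fixed point. Current utilities are nonnegative, so every self-enforcing contract has

$$\phi_t\ge0,\qquad\phi_t\ge v(s_t),\qquad\phi_t\ge\beta\,\mathbb E_t\phi_{t+1}.$$

Iterating the map from zero gives $\phi_t\ge\bar v(s_t)$. Next, mix the contract in P2 with a small weight on equal division. For some $\eta'>0$, the mixture has $u_{i,t}\ge(1-\beta)\eta'$ and $\phi_{i,t}\ge v_i(s_t)+\eta'$. The three inequalities then hold for $\phi_t-\eta'\mathbf 1$, which proves P2 for $\bar v$.

A *cell* is a set with nonempty interior of the form

$$\{\mu\gg0:q^{k_{ij}}\le\mu_i/\mu_j\le q^{k_{ij}+1}\text{ for all }i<j\},\qquad k_{ij}\in\mathbb Z.$$

The cells cover the positive orthant. A *pattern* is a linear map $L$ of the form $(L\mu)_i=q^{k_i}\mu_{j_i}$, with integers $k_i$.

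**Lemma 2.** *Let $G$ be convex on the positive orthant, linear on each cell, and such that $G(\mu)\ge\eta|\mu|$ for some $\eta>0$. Then $G_*(\mu)=\min_{\mu'\ge\mu}G(\mu')$ is attained at $L\mu$ for some pattern $L$, and $G_*$ is linear on each cell.*

**Proof:** The lower bound ensures that a minimizer exists. Intersect a cell containing it with $\{\mu'\ge\mu\}$. On this polyhedron $G$ is linear, so its minimum is attained at a vertex $\mu'$.

Call $i$ and $j$ equivalent if $\mu_i'/\mu_j'$ is an integer power of $q$. Every equivalence class contains some $j$ with $\mu_j'=\mu_j$. Otherwise all weights in the class could be scaled slightly up or down within the polyhedron, and $\mu'$ would not be a vertex. Hence $\mu'=L\mu$ for a pattern $L$.

In the interior of a cell, the sign of each $\mu_i-q^k\mu_j$ is constant. Thus a pattern satisfies $L\mu\ge\mu$ either throughout that interior or nowhere in it, and it maps the interior into a single cell. On the interior, $G_*$ is therefore the minimum of a fixed family of linear functions $G\circ L$, so it is concave. By its definition it is also convex and homogeneous of degree one. It is thus linear on the interior, and by continuity on the cell. □

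*Part (i).* In the interior of a cell, the numbers $\mu_iq^k$ are always in the same order. Filling the linear pieces of the utilities in that order gives one allocation that is optimal throughout the cell. So $h(s,\cdot)$ and $g(s,\cdot)$ are linear on each cell.

Let $K_0(s)=[0,M]^m$, where $(1-\beta)M$ bounds current utility, and define

$$K_{l+1}(s)=\big(U(s)+\beta\,QK_l(s)\big)\cap\{\phi\ge v(s)\}.$$

These compact sets decrease and contain $K(s)$. Their intersection is $K(s)$, by the self-generation argument in the proof of Theorem 1. Hence the support functions $V_l(s,\cdot)$ of $K_l(s)-v(s)$ converge to $V(s,\cdot)$.

By P2, $g+\beta QV_l\ge\eta|\mu|$, and Lagrange duality gives $V_{l+1}=(g+\beta QV_l)_*$. Since $V_0$ is linear, Lemma 2 shows that every $V_l$, and hence $V$, is linear on each cell. Applying Lemma 2 to (8) gives a minimizer of the form $L\mu$, which proves (i).

*Low weights.* We claim that

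$$q^n\mu_i<\max_j\mu_j\quad\Longrightarrow\quad\phi_i=v_i(s)\ \text{ for all }\phi\in\partial W(s,\mu).\tag{13}$$

Fix $i$, and let $\delta\ge0$ be the supremum of $\phi_i-v_i(s)$ over all such $s$, $\mu$ and $\phi$. It is finite. If $\mu_i'>\mu_i$, then $\phi_i=v_i(s)$ by (4). Otherwise $\mu'$ also satisfies the inequality in (13), so agent $i$ consumes nothing in any allocation that is optimal at $\mu'$. Then (4) gives

$$\phi_i\le\beta\big(Qv_i(s)+\delta\big)\le v_i(s)+\beta\delta.$$

Thus $\delta\le\beta\delta$, which proves (13). It follows that $V$ does not change when low weights are raised to the threshold:

$$V(s,\mu)=V(s,\tilde\mu),\qquad\tilde\mu_i=\max\{\mu_i,\ q^{-n}\max_j\mu_j\}.\tag{14}$$

*Part (ii).* By homogeneity and (14), $V(s,q^a)$ satisfies (9). By (8), it is feasible in (10). It suffices to show that every feasible $w$ satisfies $w(s,a)\le V(s,q^a)$.

First, the inequalities in (10) hold on all of $\mathbb Z^m$. By homogeneity, assume $\max_ia_i=n$. If $a_i<0$, then $w(s,a+1_{\{i\}})=w(s,a)$. If $a_i\ge0$, the first inequality at $a$ is the same as the one at $a^+$.

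For the second inequality, consider the weights $q^{a^+}$. Any consumption of an agent with $a_i<0$ can be given to an agent with $a_j=n$ without lowering welfare. Hence $h(s,q^a)=h(s,q^{a^+})$. Since $v\ge\beta Qv$, we get $g(s,q^a)\ge g(s,q^{a^+})$, and the inequality at $a^+$ implies the one at $a$.

Now let $\mu_t=q^{a_t}$ follow the weight policy of part (i) from any lattice point, and put $\Delta_t=w(s_t,a_t)-V(s_t,\mu_t)$. The two inequalities and (8) imply

$$\Delta_t\le\beta\,\mathbb E_t\Delta_{t+1}.$$

By (9), $|\Delta_t|$ is at most a constant times $|\mu_t|$. So $\Delta_0\le0$ will follow once we show that $\beta^t\,\mathbb E|\mu_t|\to0$.

Let $\hat\phi_t$ be the continuation utility of the contract in P2, and let $D_t=W(s_t,\mu_t)-\mu_t\cdot\hat\phi_t\ge0$. Equation (3) gives

$$\begin{aligned}D_t&\ge(\mu_{t+1}-\mu_t)\cdot\big(\hat\phi_t-v(s_t)\big)+\beta\,\mathbb E_tD_{t+1}\\&\ge\eta\,|\mu_{t+1}-\mu_t|+\beta\,\mathbb E_tD_{t+1}.\end{aligned}$$

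Thus $\sum_t\beta^t\,\mathbb E|\mu_{t+1}-\mu_t|\le D_0/\eta$. Summing the increments yields $\sum_t\beta^t\,\mathbb E|\mu_t|<\infty$, which proves (ii).

*Part (iii).* Rounding all coordinates of $\log_q\mu$ down, or all of them up, preserves every inequality $\mu_i\ge q^k\mu_j$. Therefore a cell containing $q^{a+\frac12 1_A}$ contains both $q^a$ and $q^{a+1_A}$. Since $W$ is linear on that cell,

$$W(s,q^{a+1_A})-W(s,q^a)=(q-1)f_{s,q^a}(A).$$

Equation (11) follows from (5) and part (ii).

*Part (iv).* Let $\phi=\phi^\sigma(s,\mu)$. It is an extreme point of a face of $K(s)$, and hence of $K(s)$. By (13) and (14), $\phi\in\partial W(s,\tilde\mu)$. Scale $\tilde\mu$ so that its largest coordinate is $q^n$, and let $a=\lfloor\log_q\tilde\mu\rfloor\in\Lambda$.

A cell containing $\tilde\mu$ also contains $q^a$, and each of its defining inequalities that is tight at $\tilde\mu$ is tight at $q^a$. If $q^a\ne\tilde\mu$, the segment from $q^a$ to $\tilde\mu$ can therefore be extended beyond $\tilde\mu$ within the cell. On the extended segment, the function $\nu\mapsto W(s,\nu)-\nu\cdot\phi$ is linear, nonnegative, and zero at an interior point, so it vanishes. In either case $\phi\in\partial W(s,q^a)$. Being extreme, $\phi$ equals $\phi^{\tilde\sigma}(s,q^a)$ for some $\tilde\sigma$, by Theorem 1.

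Finally, run the policy of Theorem 2, and at the start of each date replace $(\mu,\sigma)$ by such a pair $(q^a,\tilde\sigma)$. The promise is unchanged, so (6) continues to hold. The resulting contract is optimal and has the stated finite set of states. □
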